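\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}^{+}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inj}{\mathrm{inj}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The worst-case sample exponent for permutation recovery]{The worst-case sample exponent for permutation recovery of spikes by gradient flow}
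\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q87, 62F30, 60F05}
\keywords{Multi-spiked tensor PCA, Gradient flow, Sample complexity, Lower bounds, Universality}

\begin{abstract}
Ben Arous, Gerbelot and Piccolo proved that gradient flow recovers the \(r\) orthogonal spikes of an order-\(p\) tensor in dimension \(N\), up to a permutation, from \(M\gg N^{p-1}\) samples with Gaussian noise. We determine how far the exponent \(p-1\) can be lowered when the samples are i.i.d.\ and the noise is only known to be centered, with one-dimensional marginals bounded in \(L^\nu\), \(\nu\ge2\). We take \(p\ge3\), fixed positive signal-to-noise ratios, and a uniform initialization conditioned on positive correlations. The critical exponent for recovery under every such noise and at every fixed rank is
\[
\max\Big\{p-2,\ \frac54,\ \frac{\nu(p-1)}{2(\nu-1)}\Big\}.
\]
Below it, we construct noise under which the flow fails at all times. The examples for the first two terms have rank one, and those for the third have any rank. In particular, \(N^{p-1}\) is the exact threshold under a variance bound, and for \(p=3\) even sub-exponential noise can raise the Gaussian exponent \(1\) to \(5/4\).
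\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Gradient flow on an empirical risk uses every sample at every instant. Its trajectory therefore becomes correlated with the noise, and the main difficulty in its analysis is to decide whether these correlations can outweigh a weak signal. The \emph{multi-spiked tensor model} poses this question in a clean form. For Gaussian noise, Ben Arous, Gerbelot and Piccolo~\cite{BGP} showed that the flow finds one spike from \(N^{p-2+\delta}\) samples, and all spikes, up to an explicit permutation, from \(M\gg N^{p-1}\) samples. They attribute the additional factor \(N\) to their method of proof, and observe that it is absent for online stochastic gradient descent (SGD), which never reuses a sample~\cite{BGPsgd}.

We ask how much of this factor can be removed, and we find that the answer depends on the noise. If only its covariance is bounded, the recovery theorem of~\cite{BGP} remains true and its threshold \(N^{p-1}\) is optimal. Higher moments lower the exponent at an explicit rate. For \(p\ge4\) the exponent reaches \(p-2\) after at most four moments. For \(p=3\) it stops at \(5/4\), however many moments are assumed, because the reuse of samples can turn the third cumulant of the noise into a force that repels the estimator from the spike.

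\subsection{Model}

Fix integers \(p\ge3\) and \(r\ge1\), and signal-to-noise ratios (SNRs) \(\lambda_1\ge\dots\ge\lambda_r>0\). The spikes are \(v_i=\sqrt N u_i\), where \(u_1,\dots,u_r\in\R^N\) are deterministic and orthonormal. We observe
\[
Y^\ell=\sqrt N\sum_{i=1}^r\lambda_iu_i^{\otimes p}+W^\ell,\qquad 1\le\ell\le M,
\]
where the \(W^\ell\) are independent copies of a random tensor \(W\in(\R^N)^{\otimes p}\). In~\cite{BGP} the entries of \(W\) are i.i.d.\ standard Gaussian. We assume only the following.

\begin{defn}[Moment condition]
Let \(\nu\in[2,\infty)\). The noise, that is, a sequence of laws of \(W\) indexed by \(N\), satisfies \emph{Condition \(\mathrm M_\nu\)} if \(\E W=0\) and there is a constant \(K\), independent of \(N\), such that
\[
\norm{\ip{W,A}}_{L^\nu}\le K\norm A\qquad\text{for every }A\in(\R^N)^{\otimes p}.
\]
\end{defn}

Here \(\norm A\) is the Frobenius norm. Condition \(\mathrm M_2\) says that the covariance of \(W\) has bounded operator norm. Standard Gaussian noise satisfies \(\mathrm M_\nu\) for every \(\nu\).

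Let \(\Sym\) denote symmetrization, and put
\[
\Xi=\frac1{M\sqrt N}\sum_{\ell=1}^M\Sym W^\ell,\qquad \cT=\sum_{i=1}^r\lambda_iu_i^{\otimes p}+\Xi .
\]
We write \(F[y_1,\dots,y_k]\) for the contraction of a tensor \(F\) with \(k\) vectors, and \(F[y^k]\) when they all equal \(y\). The empirical risk of~\cite{BGP} is \(\mathcal R=-N\cE\), where
\[
\cE(X)=N^{-p/2}\sum_{j=1}^r\lambda_j\cT[x_j^p],\qquad X=[x_1,\dots,x_r]\in\mathcal S_{N,r}=\{X\in\R^{N\times r}\colon X^\top X=NI_r\}.
\]
The \emph{correlations} are \(m_{ij}=\ip{v_i,x_j}/N\), and \(m=(m_{ij})\) is the matrix they form.

\subsection{Gradient flow dynamics}

We study the Riemannian gradient flow \(\mathrm dX/\mathrm dt=-\nabla\mathcal R(X)\) on \(\mathcal S_{N,r}\). Equivalently, \(X/\sqrt N\) follows the gradient ascent of \(\cE\) among orthonormal frames. In particular \(\cE\) is nondecreasing. In the time variable \(\tau=pN^{-(p-2)/2}t\), the flow reads
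\begin{equation}\label{eq:flow}
\dot x_j=g_j-\sum_{i=1}^rS_{ij}x_i,\qquad g_j=\lambda_j\cT[x_j^{p-1}],\qquad S_{ij}=\frac{\ip{x_i,g_j}+\ip{x_j,g_i}}{2N}.
\end{equation}

Under \(\mathbb P\), the initial point \(X_0\) is uniform on \(\mathcal S_{N,r}\) and independent of the noise. As in~\cite[Theorem~1.1]{BGP}, we state our results under the law \(\Pp\) obtained by conditioning on \(m_{ij}(0)>0\) for all \(i,j\). Since \(\sqrt N m(0)\) converges in law to a standard Gaussian matrix, this event has probability tending to \(2^{-r^2}\). Events of high probability under \(\mathbb P\) thus have high probability under \(\Pp\).

The \emph{greedy maximum selection} of~\cite{BGP} picks the largest entry of the matrix \((\lambda_i\lambda_jm_{ij}(0)^{p-2})\), deletes its row and column, and repeats. We denote the selected pairs by \((\sigma^\ast(j),j)\).

\subsection{Main results}

\emph{Notations.} We write \([n]=\{1,\dots,n\}\), and \(a_N\ll b_N\) if \(a_N/b_N\to0\). The symbol \(\norm\cdot\) is the Euclidean, Frobenius or Hilbert--Schmidt norm, and \(\norm F_\inj\) is the maximum of \(F[y_1,\dots,y_p]\) over unit vectors. An event has high probability if its probability tends to one.
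\medskip

Define
\[
\alpha^\ast(p,\nu)=\max\Big\{p-2,\ \frac54,\ \frac{\nu(p-1)}{2(\nu-1)}\Big\}.
\]

\begin{thm}[The critical exponent]\label{thm:main}
Let \(\nu\in[2,\infty)\) and \(M=\lfloor N^\alpha\rfloor\) with \(\alpha>0\). The SNRs and the spikes are arbitrary.
\begin{itemize}
\item[(a)] Let \(\alpha>\alpha^\ast(p,\nu)\). For every \(r\), every noise satisfying \(\mathrm M_\nu\), every \(T_0\gg N^{(p-2)/2}\) and every \(\varepsilon>0\),
\begin{equation}\label{eq:success}
\lim_{N\to\infty}\Pp\Big(\inf_{t\ge T_0}\min_{j\in[r]}m_{\sigma^\ast(j)j}(t)\ge1-\varepsilon\Big)=1 .
\end{equation}
\item[(b)] Suppose that \(\alpha<\alpha^\ast(p,\nu)\) and \(r=1\), or that \(\alpha<\frac{\nu(p-1)}{2(\nu-1)}\) and \(r\) is arbitrary. There is a noise satisfying \(\mathrm M_\nu\) such that, for every \(\varepsilon>0\),
\begin{equation}\label{eq:failure}
\lim_{N\to\infty}\Pp\Big(\sup_{t\ge0}|\det m(t)|\le\varepsilon\Big)=1 .
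\end{equation}
\end{itemize}
\end{thm}

There is no time horizon in~\eqref{eq:failure}. At every time, some direction in the span of the spikes is nearly orthogonal to all the estimators. This excludes recovery up to any permutation, and even recovery of the signal subspace.

For \(p\ge4\), the exponent \(\alpha^\ast\) decreases from \(p-1\) at \(\nu=2\) to \(p-2\) at \(\nu=2(p-2)/(p-3)\). For \(p=3\), it equals \(\nu/(\nu-1)\) up to \(\nu=5\), and \(5/4\) from there on. The example behind \(5/4\) is a quadratic polynomial in Gaussian variables, so its marginals are sub-exponential. At \(\nu=2\) we locate the threshold without any loss in the power of \(N\).

\begin{thm}[Optimality of \(N^{p-1}\) under a variance bound]\label{thm:variance}
Let \(r\ge1\) be arbitrary.
\begin{itemize}
\item[(a)] If \(M\gg N^{p-1}\), then~\eqref{eq:success} holds for every noise satisfying \(\mathrm M_2\).
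\item[(b)] If \(1\ll M\ll N^{p-1}\) and \(u_1,\dots,u_r\) are coordinate vectors, then~\eqref{eq:failure} holds for a noise whose entries are i.i.d.\ with mean zero and variance one.
\end{itemize}
\end{thm}

\begin{rmk}
Our lower bounds are worst-case statements. The noise laws may depend on \(N\), \(M\) and the spikes. For a prescribed rank \(r\ge2\), we prove that \(\alpha^\ast\) is optimal only when it equals its third term.
\end{rmk}

\begin{rmk}
The excess of \(\alpha^\ast\) over \(p-2\) is due to the algorithm. To see this, let \(r=1\), assume only \(\mathrm M_2\), and let \(M\ge N^{p-2+\delta}\). Run the power iteration \(x\mapsto\cT'[x^{p-1}]/\norm{\cT'[x^{p-1}]}\) from a uniform unit vector, computing \(\cT'\) at each step from a fresh batch, out of \(\lceil1/\delta\rceil+1\) batches of equal size. By independence, the noise in \(\cT'[x^{p-1}]\) has norm \(O_{\mathbb P}(M^{-1/2})\), and its component along \(u_1\) is \(O_{\mathbb P}((MN)^{-1/2})\). A correlation \(\mu\gtrsim N^{-1/2}\) is thus mapped to one of order at least \(\min\{1,\sqrt M\mu^{p-1}\}\gtrsim\min\{1,N^{\delta/2}\mu\}\). The last iterate recovers the spike up to sign.
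\end{rmk}

\subsection{Related works}

The spiked tensor model is due to Richard and Montanari~\cite{RM}. For one spike and Gaussian noise, the exponent \(p-2\) was obtained by Ben Arous, Gheissari and Jagannath~\cite{BGJ} for gradient flow and Langevin dynamics. Their refutation results for Langevin dynamics use free energy wells and initial data drawn from a restricted Gibbs measure. Still with Gaussian noise, see Wu and Zhou~\cite{WZ} for power iteration, and Das and Schramm~\cite{DS} for averaged dynamics, which need fewer samples.

The closest work is~\cite{BGP}, together with its companions~\cite{BGPlan,BGPsgd}. Greedy maximum selection and sequential elimination come from these papers, and~\cite{BGPlan} asks whether \(N^{p-1}\) is optimal for Langevin dynamics with Gaussian noise. A greedy matching limit for another tensor flow is proved in~\cite{YGG}. Our lower bounds above \(N^{p-2}\) concern non-Gaussian noise only.

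Auddy and Yuan~\cite{AY} study spiked tensors with independent heavy-tailed entries. Our first example builds on the observation, familiar from that setting, that a rare large term of the noise behaves like a spike. In single- and multi-index models, the reuse of samples is known to create an additional drift, which can help gradient descent~\cite{Dandi}; see also~\cite{Kov}. The \(5/4\) example uses a drift of this kind with an adverse sign. That full-batch descent can be worse than SGD was shown in stochastic convex optimization, by a different mechanism, in~\cite{AKL}. We are not aware of an earlier determination of the sample exponent of gradient flow for spiked tensors under moment assumptions.

As for tools, we use the Lindeberg method, as in Chatterjee~\cite{Cha}, and apply it to trace moments of sums of independent terms, in the spirit of Brailovskaya and van Handel~\cite{BvH}. Universality of dynamics driven by a matrix with independent entries was proved by Dembo and Gheissari~\cite{DG}. The iterated Lie derivatives in Subsection~\ref{sec:skew} follow the bounding flows method of~\cite{BGJflows,BGJ}.

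\subsection{Outline of proofs}

The following scales explain the three exponents. The signal needs a time of order \(N^{(p-2)/2}\) to amplify a correlation of order \(N^{-1/2}\). During this time the noise moves \(x_j/\sqrt N\) by about
\[
\theta=\sqrt{N^{p-2}/M}.
\]
One sample contributes to \(\Xi\) a tensor of Frobenius norm about
\[
\epsilon=N^{(p-1)/2}/M .
\]
If \(\theta\gg1\), the noise captures the flow before the signal acts. If \(M\epsilon^\nu\gg1\), a single sample may be stronger than the spikes. Finally, each sample displaces the trajectory and is then evaluated at the displaced point. At third order, this feedback shifts \(\sqrt Nm_{ij}\) by up to \(N^{-1/2}\epsilon^3\) per sample, and the shifts can all have the same sign. Their sum \(MN^{-1/2}\epsilon^3\) is large when \(M\ll N^{(3p-4)/4}\). This exceeds \(N^{p-2}\) only for \(p=3\), where it equals \(N^{5/4}\).

For the lower bounds, we show that each mechanism brings the flow to an energy level from which it cannot return to the spikes. For the upper bound, we show that there is no other mechanism. We collect all the noise estimates needed along the trajectory into one smooth functional, prove that it is small for Gaussian noise of arbitrary bounded covariance, and replace the samples one at a time. A deterministic argument then yields sequential elimination.

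\subsection{Overview}

Section~\ref{sec:main} states the upper bound and the three lower bounds separately, and deduces the theorems. Section~\ref{sec:prelim} contains the noise estimates, and Section~\ref{sec:proofs} the analysis of the flow. The computations for Gaussian tensors are in Appendix~\ref{app}.

\section{Main results}\label{sec:main}

\subsection{Recovery}

\begin{prop}[Recovery of all spikes]\label{prop:upper}
Assume \(\mathrm M_\nu\), and suppose that for some \(\delta\in(0,1]\),
\begin{equation}\label{eq:M}
M\ge N^{p-2+\delta},\qquad M\gg N^{5/4},\qquad M\gg N^{\frac{\nu(p-1)}{2(\nu-1)}} .
\end{equation}
Then~\eqref{eq:success} holds for every \(T_0\gg N^{(p-2)/2}\) and every \(\varepsilon>0\).
\end{prop}

\subsection{Lower bounds}

\begin{prop}[Capture by outliers]\label{prop:outlier}
Let \(r\ge1\) and \(1\ll M\ll N^{\frac{\nu(p-1)}{2(\nu-1)}}\). Then~\eqref{eq:failure} holds for some noise satisfying \(\mathrm M_\nu\). If \(\nu=2\) and the \(u_i\) are coordinate vectors, its entries can be taken i.i.d.\ with mean zero and variance one.
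\end{prop}

\begin{prop}[Repulsion by the third cumulant]\label{prop:skew}
Let \(p=3\), \(r=1\), and \(M=\lfloor N^\alpha\rfloor\) with \(1<\alpha<5/4\). There is a centered noise, with \(\norm{\ip{W,A}}_{L^\nu}\le3\nu\norm A\) for all \(A\) and all \(\nu\ge2\), and a constant \(C\), such that \(\sup_{t\ge0}|m(t)|\le CM^{-1/6}\) with high \(\Pp\)-probability.
\end{prop}

\begin{prop}[Capture by Gaussian noise]\label{prop:bulk}
Let \(r=1\) and \(M\ll N^{p-2}\). If \(W\) is standard Gaussian on \((u_1^\perp)^{\otimes p}\), then~\eqref{eq:failure} holds.
\end{prop}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:main} and~\ref{thm:variance}}]
Both parts (a) follow from Proposition~\ref{prop:upper}. Proposition~\ref{prop:outlier} gives Theorem~\ref{thm:variance}(b), and Theorem~\ref{thm:main}(b) when \(\alpha<\frac{\nu(p-1)}{2(\nu-1)}\). In the remaining cases \(r=1\). Either \(\alpha<p-2\), and Proposition~\ref{prop:bulk} applies, or \(p=3\) and \(1<\frac\nu{\nu-1}\le\alpha<\frac54\), and Proposition~\ref{prop:skew} applies.
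\end{proof}

\section{Preliminary results}\label{sec:prelim}

In this section we work under \(\mathbb P\). We fix \(L>0\) and an integer \(q\ge\max\{4,p/\delta\}\). Constants \(c,C\) may depend on all the fixed parameters, but not on \(N\).

\subsection{The noise flow}

Let \(F\) be a symmetric \(p\)-tensor. For \(j\in[r]\), let \(z_j\) solve
\begin{equation}\label{eq:ref}
\dot z_j=\lambda_j\big(F[z_j^{p-1}]-N^{-1}F[z_j^p]\,z_j\big),\qquad z_j(0)=x_j(0).
\end{equation}
These flows do not interact, and \(\norm{z_j}=\sqrt N\) at all times. Set \(z_{r+i}\equiv v_i\). For a word \(w=(w_1,\dots,w_k)\) with letters in \([2r]\) and length \(|w|=k\in\{0,\dots,p\}\), put
\[
F_w(\tau)=F[z_{w_1}(\tau),\dots,z_{w_k}(\tau)].
\]
A \emph{flattening} of a tensor is a matrix obtained by dividing its slots into two nonempty groups. Let \(J(\tau)\) be the symmetric block-diagonal matrix with the following blocks:
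\begin{itemize}
\item \(\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)\), for each flattening \(B\) of each \(F_w(\tau)\) with \(|w|\le p-2\);
\item the scalar \(N^{-1/2}F[z_i,z_j^{p-1}]\), for each \(j\in[r]\) and \(i\in[2r]\setminus\{j\}\).
\end{itemize}
The number of blocks is bounded. Define
\[
Q_\tau(F)=\int_0^\tau\Tr J(\tau')^{2q}\,\mathrm d\tau' .
\]

\begin{prop}[Regularity of the noise]\label{prop:noise}
Assume \(\mathrm M_\nu\) and~\eqref{eq:M}. Let \(F=\Xi\) and \(\vartheta=N^{-\delta/4}\). There is a deterministic sequence \(\eta_N\to0\) such that, with high probability,
\begin{equation}\label{eq:regular}
\int_0^L\norm{J(\tau)}_\op\,\mathrm d\tau\le\eta_N,\qquad \sup_{\tau\le L}\max_{|w|=p-1}\norm{\Xi_w(\tau)}\le\vartheta\sqrt N .
\end{equation}
\end{prop}

The proof combines the replacement estimate of the next subsection with the following lemma, which is proved in Appendix~\ref{app}.

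\begin{lem}[Gaussian noise]\label{lem:gauss}
Let \(M\ge N^{p-2+\delta}\). Let \(F\) be a centered symmetric Gaussian tensor, independent of \(X_0\), with \(\norm{\ip{F,A}}_{L^2}\le K(MN)^{-1/2}\norm A\) for all \(A\). Then \(Q_L(F)\to0\) in probability.
\end{lem}

\subsection{Replacing one sample}

Fix \(\eta\in(0,1)\) and a smooth function \(\chi\colon\R\to[0,1]\), equal to one on \((-\infty,\eta/2]\) and to zero on \([\eta,\infty)\). Let \(\Psi(F)=\chi(Q_L(F))\).

\begin{lem}[Replacement estimate]\label{lem:replace}
Let \(2\le\nu\le5\). For each deterministic pair \((X_0,F)\) there is a polynomial \(P_F\) of degree at most two with the following property. If \(\epsilon\le1\) and \(D\) is a random symmetric tensor with \(\norm{\ip{D,A}}_{L^\nu}\le\epsilon N^{-p/2}\norm A\) for all \(A\), then
\[
\E\,|\Psi(F+D)-P_F(D)|\le C\big(\epsilon^\nu+N^{-1/2}\epsilon^3\big).
\]
The constant does not depend on \((X_0,F)\).
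\end{lem}

\begin{proof}
Let \(L'\) be the first time at which \(Q_\tau(F)=2\), or \(L'=L\) if \(Q_L(F)<2\). We work on \([0,L']\), and \(z_j\), \(F_w\), \(J\) always refer to the flow of \(F\). They are deterministic. Put \(\omega=1+(\Tr J^{2q})^{1/(2q)}\). Then
\[
\int_0^{L'}\omega^{2q}\le C,\qquad \norm J_\op\le\omega,\qquad \norm{J^n}\le\omega^n\quad\text{for }n\ge q.
\]
Moreover \(\norm{F_w}\le\omega\sqrt N\) if \(|w|=p-1\), and \(|F_w|\le\omega N\) if \(|w|=p\). Hence \(\norm{\dot z_j}\le C\omega\sqrt N\).

\emph{Step 1: the size of the perturbation.} For a deterministic linear map \(\Lambda\) with values in a Euclidean space, Minkowski's inequality in \(L^{\nu/2}\) gives
\begin{equation}\label{eq:HS}
\big\|\,\norm{\Lambda D}\,\big\|_{L^\nu}\le\epsilon N^{-p/2}\norm\Lambda .
\end{equation}
Let \(D_w(\tau)=D[z_{w_1}(\tau),\dots,z_{w_k}(\tau)]\). The map \(D\mapsto D_w(\tau)\) has Hilbert--Schmidt norm at most \(N^{p/2}\), and that of its time derivative is at most \(C\omega N^{p/2}\). Therefore
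\[
R\coloneqq\max_{|w|\le p}\sup_{\tau\le L'}\norm{D_w(\tau)}\qquad\text{satisfies}\qquad\norm R_{L^\nu}\le C\epsilon .
\]

For complex \(s\), write the solution of~\eqref{eq:ref} for \(F+sD\) as \(z_j+d_j\). Set \(d_{r+i}=0\) and \(\norm d=\max_j\norm{d_j}\). Let \(\Delta_w\) be the resulting change of \(F_w\). By multilinearity, \(\Delta_w\) is a sum of boundedly many terms of the two forms
\begin{equation}\label{eq:terms}
F_{w'}[d_{j_1},\dots,d_{j_k}]\ \ (k\ge1),\qquad sD_{w'}[d_{j_1},\dots,d_{j_k}]\ \ (k\ge0),\qquad |w'|=|w|-k .
\end{equation}
Put \(\hat\Delta_w=\Delta_w\) if \(|w|<p\), and \(\hat\Delta_w=N^{-1/2}\Delta_w\) if \(|w|=p\). As long as \(\norm d\le1\), we have \(\norm{\hat\Delta_w}\le C(\omega\norm d+|s|R)\). Also, writing \(j^k\) for the word with \(k\) letters \(j\),
\begin{equation}\label{eq:d}
\dot d_j=\lambda_j\big(\Delta_{j^{p-1}}-N^{-1}F_{j^p}\,d_j-N^{-1/2}\hat\Delta_{j^p}(z_j+d_j)\big).
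\end{equation}
By Gr\"onwall's inequality there is \(c>0\) such that, on the disc \(|s|\le c/R\), the solution exists on \([0,L']\), is holomorphic in \(s\), and satisfies
\begin{equation}\label{eq:crude}
\norm d\le C|s|R\le1,\qquad \norm{\hat\Delta_w}\le C\omega|s|R .
\end{equation}

\emph{Step 2: the perturbation is spread over \(N\) directions.} For a function \(f\) on this disc, let
\[
[f]=\Big\|\sup_{0<|s|\le c/R}\frac{\norm{f(s)}}{|s|}\Big\|_{L^\nu},\qquad
\gamma(\tau)=\epsilon N^{-1/2}+\max_j\sup_{A}\,[Ad_j(\tau)],
\]
where \(A\) ranges over deterministic linear maps on \(\R^N\) with Hilbert--Schmidt norm at most one. By~\eqref{eq:crude}, \(\gamma\) is bounded. We claim that
\begin{equation}\label{eq:gain}
[A\Delta_w]\le C\omega\gamma\quad(|w|<p),\qquad [\hat\Delta_w]\le C\omega\gamma\quad(|w|=p),
\end{equation}
whenever \(A\) is a deterministic linear map acting on \(n\ge1\) of the slots of \(\Delta_w\), with \(\norm A\le1\).

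Consider the terms~\eqref{eq:terms}, first for \(|w|<p\). Since \(\norm d\le1\), a term of the second form contributes at most \(|s|\norm{AD_{w'}}\). The map \(D\mapsto AD_{w'}\) has Hilbert--Schmidt norm at most \(N^{(p-n)/2}\), so~\eqref{eq:HS} gives the bound \(\epsilon N^{-1/2}\). A term of the first form contributes at most \(\norm{A'd_{j_1}}\), where \(A'x=AF_{w'}[x]\). The tensor \(F_{w'}\) has more than \(n\) slots, so \(AF_{w'}\) is the product of \(A\) with a flattening. Hence \(\norm{A'}=\norm{AF_{w'}}\le\omega\), which gives the bound \(\omega\gamma\). If \(|w|=p\), the terms \(N^{-1/2}\ip{F_{w'},d_j}\) are treated in the same way. All the others are at most \(CN^{-1/2}\omega|s|R\) after normalization. This proves~\eqref{eq:gain}.

Applying \(A\) to~\eqref{eq:d} and integrating, we get \(\gamma(\tau)\le\epsilon N^{-1/2}+C\int_0^\tau\omega\gamma\). Thus \(\gamma\le C\epsilon N^{-1/2}\).

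\emph{Step 3: the change of \(Q\).} Let \(\Delta\) be the change of \(J\), so that \(\norm\Delta\le C\omega|s|R\le C\omega\). Consider
\[
f(s)=\int_0^{L'}\Tr\big((J+\Delta)^{2q}-J^{2q}\big)\,\mathrm d\tau=f_1(s)+f_2(s),
\]
where \(f_1\) collects the monomials with at most four factors \(\Delta\). The other monomials give \(|f_2(s)|\le C(|s|R)^5\).

A monomial with one factor equals \(\Tr(J^{2q-1}\Delta)\). This is a sum of linear functionals of the \(\hat\Delta_w\), of norm at most \(C\omega^{2q-1}\). For \(2\le k\le4\) factors, expand in an eigenbasis of \(J\), with eigenvalues \(\mu_i\), and use \(\prod_l|\mu_{i_l}|^{n_l}\le\sum_l|\mu_{i_l}|^{2q-k}\). The Cauchy--Schwarz inequality gives
\[
|\Tr(J^{n_1}\Delta\cdots J^{n_k}\Delta)|\le k\,\norm{J^{2q-k}\Delta}\,\norm\Delta^{k-1},
\qquad\text{and}\qquad\norm{J^{2q-k}}\le\omega^{2q-k}.
\]
In both cases~\eqref{eq:crude} and~\eqref{eq:gain} apply block by block. Integrating in time, we find that \(\Gamma\coloneqq\sup_s|f_1(s)|/|s|\) satisfies
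\[
\Gamma\le CR,\qquad\norm\Gamma_{L^\nu}\le C\epsilon N^{-1/2}.
\]
Cauchy's estimates now give \(|f^{(k)}(0)|\le C\Gamma R^{k-1}\) for \(1\le k\le4\). If \(R\le c/2\), they also give \(|f^{(k)}(s)|\le CR^k\) for \(s\in[0,1]\) and \(1\le k\le5\).

\emph{Step 4: Taylor expansion.} Suppose that \(Q_{L'}(F)=2\). If \(R\) is below a small constant, then \(Q_L(F+D)\ge2-CR\ge1\), so \(\Psi(F+D)=0\). We take \(P_F=0\) and conclude by Markov's inequality.

Otherwise \(L'=L\), and we let \(P_F\) be the second-order Taylor polynomial of \(\Psi\) at \(F\). Then \(|P_F(D)|\le C(1+R^2)\), so the error is at most \(CR^\nu\) on \(\{R>c/2\}\). On \(\{R\le c/2\}\), expand \(s\mapsto\chi(Q_L(F)+f(s))\) to fourth order. The error is at most \(C(\Gamma R^2+R^5)\), and \(R^5\le CR^\nu\). If \(\nu\ge3\), H\"older's inequality gives \(\E\,\Gamma R^2\le CN^{-1/2}\epsilon^3\). If \(\nu<3\), then \(\Gamma R^2\le CR^\nu\) on this event.
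\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:noise}}]
We may assume \(\nu\le5\). Indeed, \(\mathrm M_\nu\) implies \(\mathrm M_5\) for \(\nu>5\), and the first two conditions in~\eqref{eq:M} imply \(M\gg N^{5(p-1)/8}\).

Let \(D_\ell=\Sym W^\ell/(M\sqrt N)\), and let \(\tilde D_\ell\) be independent centered Gaussian tensors with the same covariance. Both satisfy the hypothesis of Lemma~\ref{lem:replace} with \(\epsilon=CN^{(p-1)/2}/M\to0\). Replace \(D_\ell\) by \(\tilde D_\ell\) for one \(\ell\) at a time, conditionally on \(X_0\) and on the sum \(F\) of the other terms. Since \(P_F(D_\ell)\) and \(P_F(\tilde D_\ell)\) have the same conditional mean,
\[
\Big|\E\Psi(\Xi)-\E\Psi\Big(\sum_\ell\tilde D_\ell\Big)\Big|
\le C\Big(\frac{N^{\nu(p-1)/2}}{M^{\nu-1}}+\frac{N^{(3p-4)/2}}{M^2}\Big).
\]
This tends to zero, because \((3p-4)/4\le\max\{5/4,p-2\}\). By Lemma~\ref{lem:gauss}, \(\E\Psi(\Xi)\to1\). As \(\eta\) is arbitrary, \(Q_L(\Xi)\to0\) in probability, which gives the first bound in~\eqref{eq:regular}.

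Let \(b(\tau)=\max_{|w|=p-1}\norm{\Xi_w(\tau)}\). Since \(X_0\) is independent of \(\Xi\), we have \(\E\,b(0)^2\le CN^{p-1}/M\le CN^{1-\delta}\). Moreover \(\norm{\dot z_j}\le Cb\), so \(\dot b\le C\norm J_\op b\) almost everywhere. The second bound follows from the inequalities of Gr\"onwall and Markov.
\end{proof}

\section{Proof of main results}\label{sec:proofs}

\subsection{Recovery of all spikes (up to a permutation)}

We use the time \(\tau\) of~\eqref{eq:flow}, and put \(y_{ij}=\ip{u_i,x_j}=\sqrt Nm_{ij}\). Differential inequalities are understood almost everywhere.

\begin{lem}[Sequential elimination]\label{lem:det}
Consider a deterministic sequence of initial points and tensors \(\Xi\) satisfying~\eqref{eq:regular}. Suppose that \(y_{ij}(0)\to\gamma_{ij}>0\), and that the times
\[
\tau_{ij}=\big((p-2)\lambda_i\lambda_j\gamma_{ij}^{p-2}\big)^{-1}
\]
are distinct and smaller than \(L\). Then \(\inf_{\tau\ge L}\min_jm_{\sigma^\ast(j)j}(\tau)\to1\).
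\end{lem}

\begin{proof}
Relabel the spikes so that \(\sigma^\ast\) is the identity, and let \(c_{ab}\) be the product of \(\lambda_b\) and the SNR of spike \(a\). With \(\xi(x)=\Xi[x^{p-1}]\), we have
\[
g_b=\sum_ac_{ab}y_{ab}^{p-1}u_a+\lambda_b\xi(x_b).
\]
Write \(\tau_a=\tau_{aa}\). The entry \((a,b)\) is still available when the first of \((a,a)\) and \((b,b)\) is selected. Hence
\begin{equation}\label{eq:greedy}
\tau_{ab}>\min\{\tau_a,\tau_b\}\qquad(a\ne b).
\end{equation}
Set
\[
m_a=m_{aa},\quad s_a=\sqrt{1-m_a^2},\quad \kappa_a=\frac{c_{aa}y_{aa}^{p-1}}{\sqrt N},\quad h=\sum_a\kappa_as_a,\quad \Sigma=\sum_{a\ne b}|S_{ab}|,\quad \omega=\norm J_\op .
\]
Let \(P\) be the projection onto the orthogonal complement of the spikes, and let \(z_b\) be the noise flow~\eqref{eq:ref} of \(\Xi\). Define \(\phi_b>0\) by \(\phi_b(0)=1\) and \(\dot\phi_b=-(S_{bb}-\lambda_b\Xi[z_b^p]/N)\phi_b\). Then \(d_b=Px_b-\phi_bPz_b\) vanishes at time zero and solves
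\begin{equation}\label{eq:db}
\dot d_b=\lambda_bP\big(\xi(x_b)-\phi_b\xi(z_b)\big)-S_{bb}d_b-\sum_{a\ne b}S_{ab}Px_a .
\end{equation}

Let \(R_1,R_2\) be constants to be chosen. We work on the largest interval \([0,\bar\tau]\subset[0,L]\) on which, for all indices,
\begin{equation}\label{eq:boot}
|y_{ab}|\le R_1\ \ (a\ne b),\qquad\norm{d_b}\le R_2,\qquad y_{aa}\ge\gamma_{aa}/2,\qquad\int_0^\tau\kappa_as_a\le2 .
\end{equation}
We show that for large \(N\) these bounds hold strictly, so that \(\bar\tau=L\). The symbols \(O(\cdot)\) and \(o(\cdot)\) may depend on \(R_1\) and \(R_2\). We write \(\iota\) for any nonnegative function with \(\int_0^{\bar\tau}\iota=o(1)\).

\emph{Step 1: the noise along the trajectory.} By~\eqref{eq:ref} and~\eqref{eq:regular}, the derivative of \(\ip{u_a,z_b}\) is \(O(\omega+\vartheta|\ip{u_a,z_b}|)\), so \(\ip{u_a,z_b}=O(1)\). Since \(\norm{Px_b}^2=Ns_b^2-O(1)\), the bound on \(d_b\) gives
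\[
\phi_b=s_b+O(N^{-1/2}),\qquad \norm{x_b-m_bv_b-s_bz_b}=O(1).
\]
Expand \(\xi(x_b)\) accordingly. The terms containing the bounded remainder are \(O(\omega)\). The others are multiples of the vectors \(\Xi_w\) with \(|w|=p-1\). Put
\[
f_b=\vartheta y_{bb}+\omega,
\]
and note that \(\vartheta+m_b=O(f_b)\), because \(\vartheta\ge N^{-1/2}\). We obtain
\[
\norm{\xi(x_b)-\xi(z_b)}+\norm{\xi(x_b)-\phi_b\xi(z_b)}=O(f_b),\qquad\norm{\xi(x_b)}=O(\vartheta\sqrt N+\omega).
\]
The scalar blocks of \(J\), and \(\norm{x_a-z_a}=O(y_{aa})\), then give \(\ip{u_a,\xi(x_b)}=O(f_b)\) for all \(a\), and \(N^{-1/2}\ip{x_a,\xi(x_b)}=O(f_a+f_b)\) for \(a\ne b\). Consequently
\begin{equation}\label{eq:S}
S_{bb}=m_b\kappa_b+O(\vartheta+\omega),\qquad
\sqrt NS_{ab}=\tfrac12(\kappa_ay_{ab}+\kappa_by_{ba})+O(f_a+f_b)\quad(a\ne b).
\end{equation}

\emph{Step 2: the columns interact weakly.} For \(a\ne b\), equations~\eqref{eq:flow} and~\eqref{eq:S} give
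\begin{equation}\label{eq:off}
\dot y_{ab}=c_{ab}y_{ab}^{p-1}-\tfrac12m_a(\kappa_ay_{ab}+\kappa_by_{ba})-m_b\kappa_by_{ab}+O(f_a+f_b+\Sigma).
\end{equation}
Let \(\rho=(y_{ab}^2+y_{ba}^2)^{1/2}\). The terms containing \(\kappa\) contribute at most
\[
-\tfrac12(m_a\kappa_a+m_b\kappa_b)\rho^2+\tfrac14(\kappa_a+\kappa_b)\rho^2
\]
to \(\rho\dot\rho\). Since \(m_a\ge1-s_a\), it follows that
\begin{equation}\label{eq:rho}
\dot\rho\le-\tfrac14(\kappa_a+\kappa_b)\rho+h\rho+O(1+f_a+f_b+\Sigma).
\end{equation}
Integration yields \(\int(\kappa_a+\kappa_b)\rho=O(\vartheta\sqrt N+\int\Sigma)\). By~\eqref{eq:S}, \(\int\Sigma=O(\vartheta+N^{-1/2}\int\Sigma)\). Hence \(\Sigma=\iota\).

\emph{Step 3: the selected correlations.} Let \(u_a^\perp\) be the component of \(u_a\) orthogonal to \(x_a\). It has norm \(s_a\), and \(\sqrt N\dot m_a=\ip{u_a^\perp,\dot x_a}\). Thus \(\dot m_a=\kappa_as_a^2+O(s_a\iota)\). The function \(\arcsin m_a\) is an angle, hence locally Lipschitz in time, and
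\begin{equation}\label{eq:angle}
\frac{\mathrm d}{\mathrm d\tau}\arcsin m_a=\kappa_as_a+O(\iota).
\end{equation}
So \(\int\kappa_as_a\le\pi/2+o(1)<2\). Next,~\eqref{eq:flow} and~\eqref{eq:S} give
\begin{equation}\label{eq:log}
\frac{\mathrm d}{\mathrm d\tau}\log y_{aa}=c_{aa}y_{aa}^{p-2}s_a^2+O(\iota).
\end{equation}
So \(y_{aa}\ge\gamma_{aa}-o(1)\). The last two bounds in~\eqref{eq:boot} are therefore strict.

Equation~\eqref{eq:log} also gives \(\int y_{aa}s_a^2=O(\log N)\). Since \(y_{aa}m_a^2=O(\kappa_a)\) and \(\vartheta\log N\to0\),
\begin{equation}\label{eq:f}
f_a\le\iota+o(1)\kappa_a .
\end{equation}
Finally,~\eqref{eq:log} integrates to
\[
y_{aa}(\tau)^{2-p}=(p-2)c_{aa}\Big(\tau_a-\int_0^\tau s_a^2\Big)+o(1).
\]
For every fixed \(\zeta>0\), it follows that \(y_{aa}\) is bounded for \(\tau\le\tau_a-\zeta\), where \(s_a\to1\). The left side is nonnegative, so \(\int_{\tau_a}^\tau s_a^2=o(1)\) for \(\tau\ge\tau_a\). By~\eqref{eq:angle}, \(s_a\) is nonincreasing up to an error \(o(1)\). Hence
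\begin{equation}\label{eq:lock}
m_a\to1\quad\text{and}\quad\kappa_a\to\infty\qquad\text{uniformly for }\tau_a+\zeta\le\tau\le\bar\tau .
\end{equation}

\emph{Step 4: the other correlations.} Fix \(a\ne b\) and put \(\tau_\ast=\min\{\tau_a,\tau_b\}\). Up to time \(\tau_\ast-\zeta\), equation~\eqref{eq:off} reads \(\dot y_{ab}=c_{ab}y_{ab}^{p-1}+O(\iota)\). Thus \(y_{ab}\) converges uniformly to \(\gamma_{ab}(1-\tau/\tau_{ab})^{-1/(p-2)}\), and similarly for \(y_{ba}\). By~\eqref{eq:greedy}, \(\rho\le C_0\) on this interval for large \(N\), with \(C_0\ge1\) independent of \(\zeta,R_1,R_2\). Afterwards,~\eqref{eq:rho}, \eqref{eq:f} and~\eqref{eq:lock} give
\[
\dot\rho\le-\tfrac14(\kappa_a+\kappa_b)(\rho-1)+h\rho+\iota+O(1)\mathbf 1_{\{|\tau-\tau_\ast|\le\zeta\}},
\]
where the \(O(1)\) does not depend on \(\zeta\). Gr\"onwall's inequality for \(\max\{\rho,1\}\) yields \(\rho\le e^{2r}(C_0+O(\zeta)+o(1))\). Choose
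\[
R_1=e^{2r}(C_0+1),\qquad R_2=2re^{4r}R_1,
\]
and then take \(\zeta\) small. The first bound in~\eqref{eq:boot} is strict.

\emph{Step 5: the transverse error.} Insert \(\norm{Px_a}\le\sqrt Ns_a\), \eqref{eq:S} and~\eqref{eq:f} into~\eqref{eq:db}. For large \(N\),
\[
\frac{\mathrm d}{\mathrm d\tau}\norm{d_b}\le-(\kappa_b-h)\norm{d_b}+rR_1(\kappa_b+h)+\iota .
\]
Thus \(\mu=\max\{\norm{d_b},rR_1\}\) satisfies \(\dot\mu\le2h\mu+\iota\), and \(\mu\le e^{4r}(rR_1+o(1))<R_2\). We conclude that \(\bar\tau=L\). By~\eqref{eq:lock}, \(m_a(L)\to1\) for all \(a\).

\emph{Step 6: later times.} The flattenings of \(\Xi\) appear in \(J(\tau)\) for every \(\tau\), so \(\norm\Xi_\inj\to0\). Hence \(\cE=\sum_{a,b}c_{ab}m_{ab}^p+o(1)\) uniformly on \(\mathcal S_{N,r}\), and \(\cE\ge\sum_ac_{aa}-o(1)\) after time \(L\). Let \(\varepsilon>0\) be small. Where \(\sum_a(1-m_a)=\varepsilon\), we have \(|m_{ab}|\le\sqrt{2\varepsilon}\) for \(a\ne b\), so
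\[
\cE\le\sum_ac_{aa}-c\varepsilon+C\varepsilon^{p/2}+o(1).
\]
As \(p>2\), the flow never meets this set after time \(L\) when \(N\) is large.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:upper}}]
Under \(\Pp\), the \(y_{ij}(0)\) converge in law to independent half-normal variables. Given \(\zeta>0\), there is a compact set of positive matrices with distinct times \(\tau_{ij}\) that contains \(y(0)\) with probability at least \(1-\zeta\) for large \(N\). Let \(L\) exceed all these times. By passing to subsequences, the convergence in Lemma~\ref{lem:det} is uniform over realizations that satisfy~\eqref{eq:regular} and have \(y(0)\) in this set. Times \(t\ge T_0\) correspond to \(\tau\ge L\) for large \(N\). We apply Proposition~\ref{prop:noise} and let \(\zeta\to0\).
\end{proof}

\subsection{Capture by outliers}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:outlier}}]
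Fix \(k\ge1\). Let
\[
W=b\,(M/k)^{1/\nu}\,g_1\otimes\dots\otimes g_p,
\]
where \(b\) is Bernoulli with parameter \(k/M\), the \(g_i\) are standard Gaussian on the orthogonal complement of the spikes, and all are independent. A Gaussian polynomial of degree \(d\) has \(L^\nu\)-norm at most \((\nu-1)^{d/2}\) times its \(L^2\)-norm~\cite[Theorem~5.10]{Jan}. Hence \(\mathrm M_\nu\) holds with \(K=(\nu-1)^{p/2}\), whatever \(k\) is.

The number \(n\) of nonzero noise tensors is asymptotically Poisson with mean \(k\), and
\begin{equation}\label{eq:decoy}
\Xi=\Lambda\sum_{\ell=1}^n\Sym(a_{\ell1}\otimes\dots\otimes a_{\ell p}),\qquad\Lambda=\frac{(M/k)^{1/\nu}N^{(p-1)/2}}M\to\infty .
\end{equation}
The vectors \(a_{\ell i}\) are orthogonal to the spikes and independent of \(X_0\), and their Gram matrix tends to the identity in probability.

For the second assertion, let instead each entry of \(W\) take each of the values \(\pm(MN^p/k)^{1/2}\) with probability \(k/(2MN^p)\), and vanish otherwise. With high probability, the indices of the nonzero entries in all samples are distinct and avoid the spike coordinates. So~\eqref{eq:decoy} holds again, with \(\nu=2\) and the same properties. We use nothing else about the noise, and we condition on \(n\).

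\emph{Step 1: the energy becomes positive.} Let \(U\) be the orthonormal frame obtained from the \(u_i\) and the \(a_{\ell i}\) by the Gram--Schmidt process. Put \(Z=U^\top X/\sqrt N\), whose first \(r\) rows form \(m\). Then \(\cE=\Lambda\Phi_N(Z)\), where \(\Phi_N\) is a homogeneous polynomial of degree \(p\). Its coefficients converge in probability to those of
\[
\Phi(Z)=\sum_{j=1}^r\sum_{\ell=1}^n\lambda_j\prod_{i=1}^pZ_{(\ell,i),j}.
\]
After a linear change of time,
\begin{equation}\label{eq:Z}
\dot Z=\nabla\Phi_N-Z\Sym(Z^\top\nabla\Phi_N).
\end{equation}
After a further such change, \(\sqrt NZ\) solves an equation whose vector field converges locally uniformly to \(\nabla\Phi\). Its initial value converges in law, and in the limit the entries outside the first \(r\) rows are independent standard Gaussians.

In the limiting equation the \(nr\) products in \(\Phi\) evolve separately. By the inequality of arithmetic and geometric means, a positive product \(\pi\) satisfies \(\dot\pi\ge\lambda_r\pi^{2(p-1)/p}\), and so blows up in finite time. With probability at least \(1-2^{-n}\), some product is initially positive. In that case \(\Phi\) becomes positive before the solution ceases to exist. Otherwise \(\int\norm{\dot Z}^2\) would be bounded by the initial value of \(|\Phi|\), and the solution would be global.

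Fix \(\zeta>0\). By continuous dependence, there are \(c,C>0\) such that, with probability at least \(1-2^{-n}-\zeta-o(1)\), the solution of~\eqref{eq:Z} reaches a point where \(\Phi_N\ge c\norm Z^p>0\) without leaving the ball \(\norm Z\le CN^{-1/2}\). We work on this event.

\emph{Step 2: the energy diverges.} Let \(\varrho=\norm Z\). Equation~\eqref{eq:Z} and Euler's identity give
\[
\dot\Phi_N\ge(1-\varrho^2)\norm{\nabla\Phi_N}^2,\qquad|\dot\varrho|\le(1+\varrho^2)\norm{\nabla\Phi_N},\qquad p\Phi_N\le\varrho\norm{\nabla\Phi_N}.
\]
As long as \(\Phi_N>0\) and \(\varrho<1\), we thus have
\[
\frac{\dot\Phi_N}{\Phi_N}\ge\frac{p(1-\varrho^2)}{\varrho(1+\varrho^2)}|\dot\varrho|,
\]
so \(\Phi_N(\varrho+\varrho^{-1})^p\) is nondecreasing. Put \(\varrho_N=\Lambda^{-1/(2p)}\ge N^{-1/4}\). The flow reaches \(\varrho=\varrho_N\), since below this level \(\dot\Phi_N\ge\Phi_N^2\). At that time \(\Phi_N\ge c2^{-p}\varrho_N^p\). From then on, \(\cE\ge c2^{-p}\sqrt\Lambda\).

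\emph{Step 3: the determinant.} The noise has no component along the spikes. In the original time,
\[
\frac{\mathrm dm}{\mathrm dt}=\big(p\lambda_i\lambda_jm_{ij}^{p-1}\big)_{i,j}-m\tilde S,\qquad \tilde S=pN^{1-p/2}S,\qquad\Tr\tilde S=p\,\cE .
\]
Jacobi's formula and \(|m_{ij}|\le1\) give
\[
\frac{\mathrm d}{\mathrm dt}\det m=-p\,\cE\det m+O(1).
\]
Until \(\varrho\) reaches \(\varrho_N\), we have \(|\det m|\le\varrho_N^r\). Hence \(|\det m|\le\varrho_N^r+O(\Lambda^{-1/2})\) at all times.

Let \(\zeta\to0\) and average over \(n\). For every fixed \(k\),
\[
\liminf_{N\to\infty}\Pp\Big(\sup_{t\ge0}|\det m(t)|\le1/k\Big)\ge1-e^{-k/2}.
\]
Since \(K\) does not depend on \(k\), we conclude by letting \(k=k_N\) grow sufficiently slowly.
\end{proof}

\subsection{Repulsion by the third cumulant}\label{sec:skew}

Here \(p=3\) and \(r=1\), and we write \(u=u_1\) and \(\lambda=\lambda_1\). Put \(\theta=\sqrt{N/M}\). Since \(\alpha<5/4\), we can fix \(\eta>0\) such that, for large \(N\),
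\begin{equation}\label{eq:beta}
\beta\coloneqq N^{-\eta}\qquad\text{satisfies}\qquad\beta^2\theta^4\ge N^{\eta-1/2}.
\end{equation}
Choose a unit vector \(u'\perp u\), and mutually orthogonal subspaces \(V_1,V_2,V_3\subset\{u,u'\}^\perp\) of dimension \(n=\lfloor(N-2)/3\rfloor\). Let \(g\in V_1\) and \(B\in V_2\otimes V_3\) be independent and standard Gaussian. Define
\begin{equation}\label{eq:W}
W=(u'-u)\otimes(g\otimes g-I_{V_1})+\beta\,g\otimes B .
\end{equation}
The inner product of \(W\) with a unit tensor is a centered Gaussian polynomial of degree two, with variance at most five. This gives the moment bound in Proposition~\ref{prop:skew}. The second term in~\eqref{eq:W} moves the estimator towards directions in which the empirical variance of \(g\) is large. The first converts this excess variance into a force along \(-u\).

Let
\[
A=\frac1{\sqrt{MN}}\sum_{\ell=1}^M(g_\ell g_\ell^\top-I_{V_1}),\qquad\Sigma=\frac1M\sum_{\ell=1}^Mg_\ell g_\ell^\top=I_{V_1}+\theta A .
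\]
Given the \(g_\ell\), the tensor \(\cG=(MN)^{-1/2}\sum_\ell\Sigma^{-1/2}g_\ell\otimes B_\ell\) has i.i.d.\ \(\mathcal N(0,1/N)\) entries. It is therefore independent of \(A\).

We rescale the estimator to the unit sphere. For \(x\in\R^N\), write \(m=\ip{u,x}\) and \(y=\ip{u',x}\), and let \(z=(z_1,z_2,z_3)\) be the component of \(x\) in \(V_1\oplus V_2\oplus V_3\). Up to a change of time, the flow is the spherical gradient ascent of
\[
f(x)=\lambda\sqrt Mm^3+(y-m)\psi(z)+\beta H(z),\qquad\psi=\ip{z_1,Az_1},\quad H=\cG[\Sigma^{1/2}z_1,z_2,z_3].
\]
Define \(\psi_0=\psi\) and \(\psi_{k+1}=\ip{\nabla H,\nabla\psi_k}\), with Euclidean gradients. The next lemma is proved in Appendix~\ref{app}.

\begin{lem}[Initial drift]\label{lem:init}
There are \(c,C>0\) such that, with high probability, \(\norm A_\op+\norm\cG_\inj\le C\), and at the initial point \(\norm{Az_1}\ge c\) and \(\psi_2\ge c\theta\). At that point \(\psi_0\) and \(\psi_1\) are \(O_{\mathbb P}(N^{-1/2})\), and \(\psi_k=O_{\mathbb P}(\theta)\) for every fixed \(k\).
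\end{lem}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:skew}}]
Let \(l=\log N\) and \(\epsilon=lN^{-1/2}\), and fix an integer \(k_0>3+1/\eta\). We work on the high-probability event of Lemma~\ref{lem:init}. We may also assume that, at time zero, \(|m|\), \(|y|\), \(|\psi_0|\), \(|\psi_1|\) are at most \(\epsilon\), that \(|\psi_k|\le l\theta\) for \(k\le k_0\), and that \(\norm z\ge3/4\). On the ball of radius two, \(H\), the \(\psi_k\) with \(k\le k_0\), and their gradients are bounded by a constant.

Since \(f\) is homogeneous, the spherical flow is, up to a change of time, the radial projection of the Euclidean flow \(\mathrm dx/\mathrm ds=\nabla f\). With \(Y=y-m\), the latter reads
\begin{equation}\label{eq:euclid}
\dot m=3\lambda\sqrt Mm^2-\psi,\qquad\dot y=\psi,\qquad\dot z=\beta\nabla H+2YAz_1 .
\end{equation}
Let \(I(s)=\int_0^s|Y|\), and let \(\rho>0\) be a small constant. Let \(s_1\) be the first time at which \(I=\rho\) or \(s=l^2\). Before \(s_1\), we have \(\norm{z-z(0)}\le C(\beta s+I)\). Thus \(1/2\le\norm z\le2\) and \(c\le\norm{Az_1}\le C\). The solution exists up to \(s_1\), since a blow-up of \(m\) would make \(I\) infinite.

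\emph{Step 1: a lower bound on the force.} We have
\[
\dot\psi_0=\beta\psi_1+4Y\norm{Az_1}^2,\qquad\dot\psi_k=\beta\psi_{k+1}+O(|Y|).
\]
Note that \(\beta s\le N^{-\eta/2}\). Integrating successively from \(k=k_0-1\) down to \(k=3\), we get \(|\psi_3(s)|\le C(l\theta+I(s))\). Hence \(\psi_2\ge c\theta-CI\), and then \(\psi_1\ge c\beta\theta s-\epsilon-CI\). A last integration gives
\begin{equation}\label{eq:force}
\psi(s)\ge c\beta^2\theta s^2+cI(s)-2\epsilon-C\int_0^sY_-,\qquad s\le s_1,
\end{equation}
where \(Y_-\) is the negative part of \(Y\).

\emph{Step 2: the correlation changes sign.} Let \(s_0=\theta/l^2\). By~\eqref{eq:beta} and \(\sqrt M=\sqrt N/\theta\),
\[
\beta^2\theta s_0^3\gg\epsilon,\qquad\sqrt M\epsilon s_0\ll1 .
\]
For \(s\le\min\{s_0,s_1\}\), and as long as \(m\le2\epsilon\) and \(y\ge-2\epsilon\), inequality~\eqref{eq:force} gives \(\psi\ge c\beta^2\theta s^2-3\epsilon\). So \(y\ge-\epsilon-o(\epsilon)\). Whenever \(0\le m\le2\epsilon\), we also have
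\begin{equation}\label{eq:mdot}
\dot m\le12\lambda\sqrt M\epsilon^2+3\epsilon-c\beta^2\theta s^2=o(\epsilon/s_0)-c\beta^2\theta s^2,
\end{equation}
so \(m\le\epsilon+o(\epsilon)\). The bounds on \(m\) and \(y\) therefore persist. Since \(|\psi|\le C\), we have \(|Y|\le C(\epsilon+s)\) on this interval. Hence \(s_0<s_1\) and \(I(s_0)=o(1)\).

Integrating \(\dot y=\psi\) gives \(y(s_0)\ge\epsilon\). By~\eqref{eq:mdot}, \(m\) cannot stay positive on all of \([s_0/2,s_0]\). On that interval \(\psi>0\), so \(\dot m<0\) whenever \(m=0\). Thus \(m(s_0)\le0\).

\emph{Step 3: the energy reaches a positive constant.} After \(s_0\), as long as \(Y\ge0\), inequality~\eqref{eq:force} gives \(\psi\ge cI>0\). Then \(y\) increases and \(m\) remains nonpositive, so \(Y\ge y\ge\epsilon\). These inequalities therefore hold on all of \([s_0,s_1]\). Since \(m+y\) is nondecreasing, \(m+y\ge-2\epsilon\), and so \(Y\le4y\). In summary,
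\[
cI\le\dot y\le C,\qquad y\le\dot I\le4y\qquad\text{on }[s_0,s_1].
\]
It follows that \(y+I\ge\epsilon e^{c(s-s_0)}\). As \(y+I\le Cl^2\), this forces \(s_1<l^2\), and hence \(I(s_1)=\rho\). Integrating \(cI\dot I/4\le y\dot y\le C\dot I\), we find that \(y(s_1)\) is bounded above and below by positive constants. The same holds for \(Y(s_1)\), \(\psi(s_1)\) and \(\norm{x(s_1)}\).

The first equation in~\eqref{eq:euclid} and \(\psi\le C\) imply \(m\ge-CM^{-1/4}\) up to \(s_1\). So \(\sqrt Mm(s_1)^3=o(1)\). We conclude that the spherical flow reaches a point at which
\[
f\ge c_0,\qquad m\le0,\qquad\psi>0,
\]
with \(c_0>0\) independent of \(N\). Until then, \(|m|\le C(\epsilon+M^{-1/4})\).

\emph{Step 4: the trap.} From now on \(f\ge c_0\) along the spherical flow. As long as \(m\le0\),
\[
(y-m)\psi\ge c_0-C\beta>0,
\]
so \(\psi\) cannot vanish and remains positive. At a point with \(m=0\), the spherical flow has \(\dot m=-\psi<0\). Hence \(m\le0\) forever. Finally, \(f\ge0\) and \(m\le0\) imply \(\lambda\sqrt M|m|^3\le C\).
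\end{proof}

\subsection{Capture by Gaussian noise}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:bulk}}]
On the unit sphere, and after a linear change of time, the flow is the gradient ascent of \(f=\lambda_1m^p+H\), with \(H(x)=\Xi[x^p]\). Since \(H\) does not depend on the coordinate \(m\),
\begin{equation}\label{eq:bulk}
\dot m=pm\,(\lambda_1m^{p-2}-f).
\end{equation}
Let \(\varsigma=M^{-1/2}\). With high probability \(\norm\Xi_\inj\le C\varsigma\), by the net argument of Appendix~\ref{app}. The initial point is independent of \(\Xi\). There, with high probability, \(H=o(\varsigma)\), \(m^{p-2}=o(\varsigma)\), and the spherical gradient of \(H\) has norm \((\sqrt p+o(1))\varsigma\).

Let \(t_0=c/\varsigma\) with \(c\) small. By~\eqref{eq:bulk}, \(0<m\le2m(0)\) on \([0,t_0]\). On this interval the speed of the flow and the Hessian of \(H\) are at most \(C\varsigma\), so the spherical gradient of \(f\) has norm at least \(\varsigma\). Thus \(f\ge c\varsigma/2\) at time \(t_0\) and ever after. By~\eqref{eq:bulk}, \(m\) decreases after \(t_0\). Hence \(0<m\le2m(0)\) at all times.
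\end{proof}

\appendix

\section{Concentration properties of Gaussian tensors}\label{app}

We use the Gaussian Poincar\'e inequality and the following standard fact~\cite[Chapter~5]{Ver}. A \(1\)-Lipschitz function of a standard Gaussian vector, or of a uniform point on the sphere of radius \(\sqrt N\), has centered moments of each order bounded independently of the dimension.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gauss}}]
Let \(\sigma=K(MN)^{-1/2}\) and \(\theta=\sigma N^{(p-1)/2}\le KN^{-\delta/2}\).

\emph{Step 1: the matrix blocks.} Let \(k\le p-2\), and consider the multilinear form \(\ip{F,y_1\otimes\dots\otimes y_k\otimes a\otimes a'}\). Here \(\norm{y_i}\le\sqrt N\), and \(a,a'\) are unit tensors whose orders are positive and add up to \(p-k\). Its standard deviation is at most \(\sigma N^{k/2}\). Its supremum is at most twice the maximum over a net of cardinality \(\exp(CN^{p-k-1})\). By a union bound, with high probability all flattenings of all the tensors \(F[y_1,\dots,y_k]\) have operator norm at most \(C\theta\). The case \(k=p-2\) says that \(\norm F_\inj\le C\sigma\sqrt N\).

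These constraints define a closed convex set of symmetric tensors that is invariant under \(F\mapsto-F\). We replace \(F\) by its Euclidean projection onto this set, which changes nothing with high probability. Now \(F\) is an odd, \(\sigma\)-Lipschitz function of a standard Gaussian vector. Each flattening has rank at most \(N^{p/2}\). The matrix blocks thus contribute at most \(CN^{p/2}\theta^{2q}=o(1)\) to \(Q_L(F)\).

\emph{Step 2: the scalar blocks containing a spike.} Fix \(j\in[r]\), and write \(z=z_j\) and \(b=F[z^{p-1}]\). Then \(\norm b\le C\theta\sqrt N\). By Gr\"onwall's inequality, for \(\tau\le L\), the vectors \(z(\tau)\) and \(b(\tau)\) are Lipschitz in \(z(0)\) with constants \(C\) and \(C\theta\) respectively. Both are \(CN^{(p-1)/2}\)-Lipschitz in \(F\), hence \(C\theta\)-Lipschitz in the underlying Gaussian vector.

The map \((F,z(0))\mapsto((-1)^pF,-z(0))\) preserves the law and changes the signs of \(z\) and \(b\). So both are centered, and \(\norm{\ip{u_i,b(\tau)}}_{L^{2q}}\le C\theta\).

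\emph{Step 3: the conditional mean.} Let \(\bar z(\tau)=\E[z(\tau)\mid F]\). For a unit vector \(e\), variation of constants shows that the derivative of \(\ip{e,z(\tau)}\) with respect to \(F\), in the direction \(D\), is \(\int_0^\tau D[y(s),z(s)^{p-1}]\,\mathrm ds\). The vectors \(y(s)\) do not depend on \(D\), and \(\norm{y(s)}\le C\). Let primes denote a conditionally independent copy given \(F\). Then
\begin{align*}
\big\|\E[y\otimes z^{\otimes(p-1)}\mid F]\big\|^2&=\E\big[\ip{y,y'}\ip{z,z'}^{p-1}\mid F\big]\\
&\le CN^{p-3}\,\E\big[\ip{z,z'}^2\mid F\big]\le CN^{p-2}(1+\norm{\bar z}^2).
\end{align*}
The last step uses that the conditional covariance of \(z\) has bounded operator norm, by concentration in \(z(0)\). Apply the Poincar\'e inequality to each of the \(N\) coordinates of the centered vector \(\bar z(\tau)\). This gives
\[
\E\norm{\bar z(\tau)}^2\le C\theta^2\Big(1+\sup_{s\le L}\E\norm{\bar z(s)}^2\Big).
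\]
Since \(\theta\to0\), the supremum is at most one for large \(N\). By concentration, \(\norm{\bar z(\tau)}\) is bounded in \(L^{2q}\).

\emph{Step 4: the remaining scalar blocks.} Let \(i\in[r]\setminus\{j\}\) and \(h=N^{-1/2}\ip{z_i(\tau),b(\tau)}\). This is \(C\theta\)-Lipschitz in the pair of initial points. Suppose first that these are independent and uniform. Then \(|\E[h\mid F]|\le C\theta\norm{\bar z_i(\tau)}\), and so \(\norm h_{L^{2q}}\le C\theta\). A uniform orthogonal pair is obtained from an independent pair by one Gram--Schmidt step. This moves one point by at most \(2|\ip{z_i(0),z_j(0)}|/\sqrt N\), which is bounded in \(L^{2q}\). Hence the bound on \(h\) persists.

The scalar blocks therefore contribute at most \(C\theta^{2q}\) to \(\E Q_L(F)\).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:init}}]
The bound on \(\cG\) follows from the net argument above. The bound on \(A\) is the covariance estimate \(\norm{\Sigma-I}_\op\le C\sqrt{n/M}\), valid with high probability for \(M\ge n\)~\cite[Theorem~4.6.1]{Ver}. At the initial point, \(\norm{z_i}^2\to1/3\) in probability. Given \(z_1\) and the numbers \(\ip{g_\ell,z_1}\), the component of \(Az_1\) orthogonal to \(z_1\) is an isotropic Gaussian vector in dimension \(n-1\), with variance \((MN)^{-1}\sum_\ell\ip{g_\ell,z_1}^2\) in each coordinate. Hence \(\norm{Az_1}^2\ge1/9-o_{\mathbb P}(1)\).

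For deterministic \(a,a'\in V_1\),
\begin{equation}\label{eq:iso}
\E\ip{a,Aa'}^2\le\frac2N\norm a^2\norm{a'}^2,\qquad\E(\Tr A)^2\le2 .
\end{equation}
This gives \(\psi_0=O_{\mathbb P}(N^{-1/2})\). Replacing \(\Sigma^{1/2}\) by the identity in \(H\) changes \(\psi_k\) by \(O_{\mathbb P}(\theta)\). After this replacement \(\psi_k=\sum_j\binom kj\ip{a_j,Aa_{k-j}}\), where \(a_j\) is the \(j\)th derivative of \(z_1\) along the modified vector field. The \(a_j\) are bounded in probability and independent of \(A\). So~\eqref{eq:iso} and \(\theta\gg N^{-1/2}\) give \(\psi_k=O_{\mathbb P}(\theta)\).

It remains to compute \(\psi_1\) and \(\psi_2\). Put
\[
h=\Sigma^{1/2}z_1,\qquad b_1=\cG[\cdot,z_2,z_3],\qquad b_2=\cG[h,\cdot,z_3],\qquad b_3=\cG[h,z_2,\cdot].
\]
Then \(\nabla H=(\Sigma^{1/2}b_1,b_2,b_3)\). Since \(A\) and \(\Sigma\) commute,
\[
\psi_1=2\cG[Ah,z_2,z_3],\qquad
\tfrac12\psi_2=\ip{b_1,A\Sigma b_1}+\ip{\cG[Ah,\cdot,z_3],b_2}+\ip{\cG[Ah,z_2,\cdot],b_3}.
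\]
Condition on \(A\) and \(z\), with \(\norm A_\op\le C\). Then \(\psi_1\) is a centered Gaussian with variance \(O(1/N)\). Each term of \(\psi_2\) is the inner product of two jointly Gaussian centered vectors whose covariances have operator norm \(O(1/N)\), so its variance is \(O(1/N)\). Computing the conditional means, we obtain
\[
\tfrac12\psi_2=\frac{\norm{z_2}^2\norm{z_3}^2}N\big(\Tr A+\theta\Tr A^2\big)
+\frac nN\big(\norm{z_2}^2+\norm{z_3}^2\big)\big(\psi_0+\theta\norm{Az_1}^2\big)+O_{\mathbb P}(N^{-1/2}).
\]
The two terms containing \(\theta\) are nonnegative, and the second is at least \(c\theta\) with high probability. All other terms are \(O_{\mathbb P}(N^{-1/2})\), which is negligible compared with \(\theta\).
\end{proof}

\end{document}
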